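# A short proof of the optimality of bang-bang periodic controls for the chemostat with convex growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two periodic control problems for the chemostat: minimizing the average substrate concentration for a given average removal rate, and maximizing the second average for a given value of the first. Bayen, Rapaport and Tani proved that the two problems are dual and are solved by bang-bang controls with two switches. This holds for every period when the reduced growth function is convex and increasing, and for small periods when it is so only near the nominal steady state, chosen as the lowest one. We give an elementary, self-contained proof. It rests on a single inequality, obtained from the chord of the growth function over the range of a competing trajectory. Neither the maximum principle nor an existence theorem for optimal controls is needed.

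**Key words:** Chemostat model, periodic control, integral constraint, bang-bang control, convexity, duality.

## 1 Introduction

Periodic operation is a classical way of improving on the steady-state performance of a reactor [7]. We study it for the chemostat model (see [4])

$$
\dot s=-\frac1Y\mu(s,x)x+D(s_{in}-s),\qquad \dot x=\mu(s,x)x-Dx. \tag{1}
$$

Here $s$ and $x$ are the substrate and biomass concentrations, $s_{in}$ is the input concentration, $Y$ the yield and $\mu$ the growth function. The control is the removal rate $D(\cdot)$, a measurable function with values in $[D_-,D_+]$, where $0\le D_-<D_+$.

Fix $T>0$ and write $\langle w\rangle_T:=\frac1T\int_0^T w(t)\,dt$. In water treatment, $\langle s\rangle_T$ measures the residual pollution and $\langle D\rangle_T$ the volume processed. This leads to two problems over the $T$-periodic solutions of (1).

**Problem 1** *Minimize $\langle s\rangle_T$ subject to*

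$$\langle D\rangle_T=\bar D. \tag{2}$$

**Problem 2** *Maximize $\langle D\rangle_T$ subject to*

$$\langle s\rangle_T=\bar s. \tag{3}$$

The main result of Bayen, Rapaport and Tani [1, Prop. 4, 6 and 7] is that, under a convexity assumption, these problems are dual and each is solved by a control with two switches at uniquely determined levels. The only proof known to us has two stages. Pb. 1 is a case of a theorem of [2], which is proved with Pontryagin's Maximum Principle. Pb. 2 is then reached in [1] by inverting the value function of Pb. 1, which calls for the existence of optimal controls, a perturbation argument and the Implicit Function Theorem. Guilmeau and Rapaport [3] later treated data that are neither convex nor concave, and characterized the resulting singular arcs by a non-local slope condition. A direct convexity proof is available for a plug flow reactor [8], but there the cost is an explicit integral of the input.

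Our proof replaces both stages by one comparison. A periodic trajectory crosses every level of its range upward and downward, at bounded speeds. This bounds from below the time integral of any non-negative function of the state. We apply the bound to the gap between the growth function and its chord over the range of that same trajectory. The gap is non-positive outside the range, so the bound remains true when the range is replaced by that of a bang-bang cycle, whatever the relative position of the two intervals. This is formula (11), and it solves both problems.

The reduction (4), the function $\eta$, the candidate controls with their defining equations, and Lem. 1(i) come from [1,2]. We prove again what we need about them. Subtracting a chord to exploit a sign pattern is a classical device for convex inequalities, see Karlin and Novikoff [5]. Counting two crossings of each level is familiar from rearrangement inequalities for periodic functions, see Korneichuk [6]. Our contribution is the way these devices are combined in (11).

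Sec. 2 sets the assumptions and gives two short lemmas. Sec. 3 proves the comparison, and Sec. 4 deduces optimality and duality. Sec. 5, on the Contois and Hill kinetics, and the Appendix, on the scalar problem of [2], are complements to the proof.

## 2 Assumptions and preliminaries

Along (1), the quantity $z=Y(s_{in}-s)-x$ satisfies $\dot z=-Dz$. It therefore vanishes on every periodic solution with $\langle D\rangle_T>0$, and then

$$
\dot s=(D-\nu(s))(s_{in}-s),\qquad \nu(s):=\mu(s,Y(s_{in}-s)). \tag{4}
$$

We discard the null control and the washout $s\equiv s_{in}$: in all the problems below, they either violate the constraint or are worse than a steady state. From now on, a *solution* is a $T$-periodic solution of (4) with values in $[0,s_{in})$. "Increasing" always means strictly increasing.

**A0.** The function $\nu$ is $L$-Lipschitz on $[0,s_{in}]$, vanishes at $0$ and is positive elsewhere.

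**A1.** One has $D_-<\bar D<D_+$ and $0<\bar s<s_{in}$, and $\bar s$ is the smallest root of $\nu=\bar D$.

These are the standing assumptions of [1] (see Rem. 1 below). They give $\nu<\bar D$ on $[0,\bar s)$.

Define the largest upward and downward speeds at the level $\xi$ by

$$
v_+(\xi):=(D_+-\nu(\xi))(s_{in}-\xi),\qquad v_-(\xi):=(\nu(\xi)-D_-)(s_{in}-\xi),
$$

and put $\eta:=1/v_++1/v_-$. Every solution satisfies

$$
-v_-(s)\le\dot s\le v_+(s)\quad\text{a.e.} \tag{5}
$$

Let $I$ be the largest open subinterval of $(0,s_{in})$ that contains $\bar s$ and on which $v_+$ and $v_-$ are positive. At each end of $I$, one of these two Lipschitz functions vanishes (note that $v_-(0)\le0$ and $v_\pm(s_{in})=0$). So $\eta$ is integrable at neither end, and $\xi\mapsto\int_{\bar s}^\xi\eta$ is an increasing diffeomorphism from $I$ onto $\mathbb R$. Let $\sigma$ be its inverse, and set

$$
K_T:=[\sigma(-T),\sigma(T)]\subset I .
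$$

**A2.** The function $\nu$ is convex and increasing on $K_T$.

This assumption covers the two cases of [1]. It holds

1. for every $T>0$, if $\nu$ is convex and increasing on $(0,s_{in})$;
2. for $T\le\min\big(\int_\alpha^{\bar s}\eta,\int_{\bar s}^\beta\eta\big)$, if $\nu$ is convex and increasing on a neighborhood $[\alpha,\beta]\subset I$ of $\bar s$.

We now describe the candidates. Consider a pair $0<s_m<\bar s<s_M<s_{in}$ with

$$
\int_{s_m}^{s_M}\eta(\xi)\,d\xi=T. \tag{6}
$$

Integrability forces $[s_m,s_M]\subset I$. These pairs are thus exactly

$$
(s_m,s_M)=(\sigma(\theta-T),\sigma(\theta)),\qquad 0<\theta<T,
$$

and they satisfy $[s_m,s_M]\subset K_T$. Starting from $\bar s$, apply the control

$$
\hat D(t):=\begin{cases}D_+,&0\le t<t_1,\\ D_-,&t_1\le t<t_2,\\ D_+,&t_2\le t<T,\end{cases} \tag{7}
$$

where $t_1$ is the time at which the state reaches $s_M$, and $t_2$ the time at which it then reaches $s_m$. Each level of $(s_m,s_M)$ is crossed once at speed $v_+$ and once at speed $v_-$, so by (6) the state is back at $\bar s$ at time $T$. We call this solution a *cycle* and denote it by $\hat s$ or $\hat s_\theta$. The change of variable $\xi=\hat s(t)$ on each arc gives, for every continuous $\varphi$,

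$$
\int_0^T\varphi(\hat s(t))\,dt=\int_{s_m}^{s_M}\varphi\,\eta . \tag{8}
$$

**Lemma 1** *Assume A0 and A1. Let $s(\cdot)$ be a solution with control $D(\cdot)$ and range $[p,q]$.*

*(i) One has $\langle D\rangle_T=\langle\nu(s)\rangle_T$.*

*(ii) If $\bar s\in[p,q]$, then $[p,q]\subset K_T$ and, for every continuous $\varphi\ge0$ on $[p,q]$,*

$$
\int_0^T\varphi(s(t))\,dt\ge\int_p^q\varphi\,\eta . \tag{9}
$$

*(iii) If $[p,q]$ is the range of a cycle, then $s(\cdot)$ is a time translate of that cycle.*

**PROOF.** (i) Integrate $\frac{d}{dt}\ln(s_{in}-s)=\nu(s)-D$ over a period.

(ii) We may suppose $p<q$. Take $a<b$ in $[p,q]\cap I$, and translate time so that $s(0)=s(T)=a$. Then $[0,T]$ contains two non-overlapping intervals $A_+$ and $A_-$ on which $s$ stays in $[a,b]$ and goes from $a$ to $b$, and from $b$ to $a$, respectively. By (5), one has $1\ge\pm\dot s/v_\pm(s)$ a.e. on $A_\pm$. Hence

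$$
\int_0^T\varphi(s)\,dt\ \ge\ \int_{A_+}\frac{\varphi(s)\,\dot s}{v_+(s)}\,dt-\int_{A_-}\frac{\varphi(s)\,\dot s}{v_-(s)}\,dt\ =\ \int_a^b\varphi\,\eta .
$$

Taking $\varphi=1$, with $a=\bar s$ or $b=\bar s$, shows that $[p,q]\cap I\subset K_T$. Since $K_T$ is a compact subset of the open interval $I$, the whole interval $[p,q]$ lies in $K_T$. The choice $(a,b)=(p,q)$ now gives (9).

(iii) By (6), the last display is an equality for $\varphi=1$ and $(a,b)=(p,q)$. Thus $A_+$ and $A_-$ fill $[0,T]$, and $\dot s=\pm v_\pm(s)$ a.e. on $A_\pm$. □

**Lemma 2** *Assume A0 and A1, and let $h$ be continuous and increasing on $K_T$. The map $\theta\mapsto\langle h(\hat s_\theta)\rangle_T$ is continuous and increasing on $(0,T)$, and takes the value $h(\bar s)$ exactly once.*

**PROOF.** By (8) and the definition of $\sigma$,

$$
\langle h(\hat s_\theta)\rangle_T=\frac1T\int_0^T h(\sigma(\theta-r))\,dr .
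$$

The right-hand side is continuous and increasing in $\theta\in[0,T]$. As $\sigma(0)=\bar s$, it is smaller than $h(\bar s)$ at $\theta=0$ and larger at $\theta=T$. □

## 3 Comparison with cycles

**Proposition 3** *Assume A0–A2. Let $s(\cdot)$ be a solution with control $D(\cdot)$ that takes the value $\bar s$. There exists $k\in(0,L]$ such that every cycle satisfies*

$$
\langle D\rangle_T-\langle\hat D\rangle_T\ \le\ k\,\big(\langle s\rangle_T-\langle\hat s\rangle_T\big). \tag{10}
$$

*If $\nu$ is strictly convex on $K_T$, equality holds only when $s(\cdot)$ is a time translate of $\hat s(\cdot)$.*

**PROOF.** Let $[p,q]\subset K_T$ be the range of $s(\cdot)$. Let $\xi\mapsto k\xi+c$ be the affine function that agrees with $\nu$ at $p$ and $q$. If $p=q=\bar s$, take instead a supporting line of $\nu$ on $K_T$ at the interior point $\bar s$. In both cases $0<k\le L$.

By convexity, $\varphi(\xi):=k\xi+c-\nu(\xi)$ is non-negative on $[p,q]$ and non-positive on the rest of $K_T$. The integral of $\varphi\eta$ over a subinterval of $K_T$ is therefore largest when that subinterval is $[p,q]$. With (9) and (8), we get

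$$
\boxed{\ \int_0^T\varphi(s)\,dt\ \ge\ \int_p^q\varphi\,\eta\ \ge\ \int_{s_m}^{s_M}\varphi\,\eta\ =\ \int_0^T\varphi(\hat s)\,dt.\ } \tag{11}
$$

By Lem. 1(i), this says that $k\langle s\rangle_T-\langle D\rangle_T\ge k\langle\hat s\rangle_T-\langle\hat D\rangle_T$, which is (10).

If $\nu$ is strictly convex, the only zeros of $\varphi$ in $K_T$ are $p$ and $q$. Equality in the middle of (11) then forces $[p,q]=[s_m,s_M]$, and Lem. 1(iii) applies. □

## 4 Optimal controls and duality

The next statement contains Prop. 4 and 7 of [1], in both the global and the local case.

**Proposition 4** *Assume A0–A2.*

*(i) Exactly one pair $0<s_m<\bar s<s_M<s_{in}$ satisfies (6) and*

$$
\int_{s_m}^{s_M}\nu(\xi)\eta(\xi)\,d\xi=\bar DT. \tag{12}
$$

*Its control (7) is optimal for Pb. 1, even when (2) is relaxed to $\langle D\rangle_T\ge\bar D$.*

*(ii) Exactly one pair $0<s_m<\bar s<s_M<s_{in}$ satisfies (6) and*

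$$
\int_{s_m}^{s_M}\xi\,\eta(\xi)\,d\xi=\bar sT. \tag{13}
$$

*Its control (7) is optimal for Pb. 2, even when (3) is relaxed to $\langle s\rangle_T\le\bar s$.*

*(iii) If $\nu$ is strictly convex on $K_T$, the optimal solution of each problem is unique up to time translation. In particular, it is strictly better than the steady state.*

**PROOF.** By (8) and Lem. 1(i), condition (12) means $\langle\hat D\rangle_T=\bar D$, and (13) means $\langle\hat s\rangle_T=\bar s$. Existence and uniqueness of the pairs follow from Lem. 2, with $h=\nu$ and with $h(\xi)=\xi$.

A solution that avoids the value $\bar s$ stays on one side of it. By A1 and Lem. 1(i),

$$
s(\cdot)>\bar s\ \Rightarrow\ \langle s\rangle_T>\bar s,\qquad\quad s(\cdot)<\bar s\ \Rightarrow\ \langle D\rangle_T<\bar D. \tag{14}
$$

In either problem, relaxed or not, such a solution violates the constraint or is strictly worse than the steady state $s\equiv\bar s$. It is thus enough to consider solutions that take the value $\bar s$, and these satisfy (10).

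In case (i), the left-hand side of (10) is non-negative, so $\langle s\rangle_T\ge\langle\hat s\rangle_T$. In case (ii), the right-hand side is non-positive, so $\langle D\rangle_T\le\langle\hat D\rangle_T$. For an optimal solution both sides vanish, and (iii) follows from the equality case of Prop. 3. □

Duality has not been used, and it now comes as a consequence. Following [1], set $\mathcal D:=\{d\in(D_-,D_+)\,;\ d<\max\nu\}$ and

$$
V_T(d):=\inf\{\langle s\rangle_T\,;\ \langle D\rangle_T\ge d\},\qquad W_T(\bar s):=\sup\{\langle D\rangle_T\,;\ \langle s\rangle_T\le\bar s\},
$$

where $d\in\mathcal D$ and the bounds are taken over all solutions. The next statement is Prop. 6 of [1].

**Proposition 5** *Assume A0–A2. Then $W_T(\bar s)$ is the value of Pb. 2, and it is the only $d\in\mathcal D$ such that $V_T(d)=\bar s$. That is, $W_T(\bar s)=V_T^{-1}(\bar s)$.*

**PROOF.** Let $\hat s_\theta$ be the cycle of Prop. 4(ii), and put $d^*:=\langle\hat D\rangle_T$. By that proposition, $d^*$ equals both $W_T(\bar s)$ and the value of Pb. 2. Comparison with the steady state and Lem. 1(i) give $\bar D\le d^*<\nu(s_M)<D_+$, so $d^*\in\mathcal D$.

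Every solution with $\langle D\rangle_T\ge d^*$ satisfies

$$
\langle D\rangle_T-d^*\le L\,(\langle s\rangle_T-\bar s).
$$

If it takes the value $\bar s$, this follows from (10). Otherwise it stays above $\bar s$ by (14), and we average the inequality $\nu(s)-d^*\le\nu(s)-\nu(\bar s)\le L(s-\bar s)$. Hence $V_T(d^*)=\bar s$, attained by $\hat s_\theta$, and $V_T(d)\ge\bar s+(d-d^*)/L>\bar s$ for $d>d^*$.

If $d<d^*$, decrease $\theta$ slightly. By Lem. 2, the new cycle has an average control larger than $d$ and an average concentration smaller than $\bar s$. Hence $V_T(d)<\bar s$. □

**Remark 1** *In [1], $\bar s$ is written as $\inf\{\xi\,;\ \nu(\xi)>\bar D\}$, and Remark 1 there specifies that the lowest root is meant. For $\nu$ increasing near $\bar s$, the two descriptions differ only if $\nu$ touches the level $\bar D$ at a lower point. That situation must be excluded for Pb. 1, because the lower steady state beats every cycle when $T$ is small. It is harmless for Prop. 4(ii), whose proof needs only $\langle D\rangle_T\le\bar D$ in (14). It is also harmless for Prop. 5 under the strict convexity assumed in [1], since Prop. 3 then gives $d^*>\bar D$.*

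## 5 Illustrations

For the Contois kinetics, one has

$$
\nu(s)=\frac{\mu_{max}\,s}{KYs_{in}-(KY-1)s}.
$$

This function is increasing and strictly convex on $[0,s_{in}]$ when $KY>1$. Under A1, all the conclusions of Prop. 4 and 5 then hold for every $T>0$.

For the Hill kinetics with $n>1$, the function $\nu(s)=\mu_{max}s^n/(K_s^n+s^n)$ is increasing, and it is strictly convex on $[0,s_c]$, where $s_c=K_s\big(\frac{n-1}{n+1}\big)^{1/n}$. If $\bar s<s_c$, then A2 holds as long as $\sigma(T)\le s_c$. The computations in [1, Sec. 5] use the cycle under the weaker condition $s_M\le s_c$. Formula (11) covers this range of periods too.

**Proposition 6** *Assume A0 and A1, and let $\nu$ be increasing on $K_T$. The unique cycle satisfying (12), resp. (13), is optimal for Pb. 1, resp. Pb. 2, provided that $\nu$ is convex on its range $[s_m,s_M]$.*

**PROOF.** Put $h=\nu$ for Pb. 1 and $h(\xi)=\xi$ for Pb. 2. The cycle is given by Lem. 2. By (14), we need only consider a solution that satisfies the constraint and whose range $[p,q]$ contains $\bar s$. Then $\langle h(s)\rangle_T=\langle h(\hat s)\rangle_T$.

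Suppose $q>s_M$. The function $\varphi=h-h(p)$ is positive on $(p,q]$ and non-positive on $[s_m,s_M]\setminus[p,q]$. So (11) holds with a strict middle inequality, although its two ends are equal, which is impossible. In the same way, $\varphi=h(q)-h$ rules out $p<s_m$.

Thus $[p,q]\subset[s_m,s_M]$, and the proof of (10) applies with $[s_m,s_M]$ in place of $K_T$. Optimality follows as in Prop. 4. □

## 6 Conclusion

Under A0–A2, the optimality of controls with two switches comes from two facts. A periodic solution spends at least the time $\eta(\xi)\,d\xi$ at each level of its range, and a convex function lies below a chord between its endpoints and above the same line beyond them. Together they give inequality (10), which yields the solutions of both problems, their duality and, under strict convexity, their uniqueness. The growth function need not be differentiable. We make no claim for periods so large that the cycle leaves the region of convexity, where singular arcs may appear [3].

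## Appendix

The argument also proves the global theorem of [2], in the form recalled in the Appendix of [1]. Consider

$$
\dot x=f(x)+ug(x),\qquad u\in[-1,1],
$$

on a bounded interval $I=(a,b)$, under the following hypotheses.

- The functions $f$ and $g$ are Lipschitz on $[a,b]$, with $f-g<0<f+g$ on $I$ and $(f-g)(a)=(f+g)(b)=0$.
- The function $\ell$ is continuous and increasing on $I$, and $\psi:=-f/g$ equals $\gamma\circ\ell$ with $\gamma$ convex and increasing on $\ell(I)$.

Given $\bar x\in I$, the problem is to minimize $\langle\ell(x)\rangle_T$ over the $T$-periodic solutions in $I$ with $\langle u\rangle_T=\psi(\bar x)$.

Put $v_\pm:=g\pm f$, and define $\eta$, $\sigma$ and the cycles through $\bar x$ as in Sec. 2. Integrating $\dot x/g(x)=u-\psi(x)$ over a period gives $\langle u\rangle_T=\langle\psi(x)\rangle_T$, which replaces Lem. 1(i). The rest of Lem. 1 and Lem. 2 are unchanged. In particular, exactly one cycle $(\hat x,\hat u)$ satisfies the constraint.

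Any solution satisfying the constraint takes the value $\bar x$, because $\psi$ is increasing. Let $[p,q]$ be its range. Let $y\mapsto ky+c$ be the chord of $\gamma$ over $[\ell(p),\ell(q)]$, or a supporting line at $\ell(\bar x)$ if $p=q$. Then $k>0$, and (11) with $\varphi=k\ell+c-\psi$ gives

$$
0=\langle u\rangle_T-\langle\hat u\rangle_T\le k\,\big(\langle\ell(x)\rangle_T-\langle\ell(\hat x)\rangle_T\big).
$$

So the cycle is optimal for every $T>0$. If $\gamma$ is strictly convex, the equality case is the same as in Prop. 3, and the cycle is the only optimal solution up to time translation.
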